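\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\W}{\mathbb W}
\newcommand{\mm}{\mathsf m}
\newcommand{\T}{\mathsf T}
\newcommand{\E}{\mathsf E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm d}
\newcommand{\xb}{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

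\title[Splitting dynamics with closed loop distribution]{Second order splitting dynamics with closed loop distribution: a corrected theorem and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the inertial forward-backward dynamics of Si, Ennaji and Fadili for monotone inclusions with decision-dependent distributions. Their main theorem asserts strong convergence to the equilibrium under vanishing damping and a cubic time scaling $\lambda(t)$. This is false as stated, and we give a counterexample in closed form. We then give a short, self-contained proof of a corrected theorem. For a class of scalings containing the cubic one, all trajectories converge strongly and satisfy the announced velocity and acceleration estimates. They all reach the equilibrium exactly when $\int^\infty t/\lambda(t)\,\dd t=\infty$. In particular, a quadratic scaling restores convergence to the equilibrium with no additional hypothesis. The proof rests on one energy inequality, which also gives exponential convergence in the strongly monotone case.
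\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
Let $\cH$ be a real Hilbert space. We are interested in the problem
\begin{equation}\tag{MI}\label{MI}
\text{find }\xb\in\cH:\quad 0\in A(\xb)+B_{\mm_{\xb}}(\xb),
\qquad\text{where } B_{\mm}(x):=\mathbb E_{\xi\sim\mm}[B(x,\xi)].
\end{equation}
The operator $A$ is maximally monotone, each $B(\cdot,\xi)$ is cocoercive, and the law $\mm_x$ of the data reacts to the decision $x$. Solutions are called \emph{equilibria}. When $A$ is a subdifferential and $B(\cdot,\xi)$ is a gradient, they are the stable points of performative prediction \cite{PZMH,DX}.

Si, Ennaji and Fadili \cite{SEF} proposed an inertial flow for \eqref{MI}. Our aim is a simple proof of their main result, \cite[Theorem~2]{SEF}. \emph{That theorem is false as printed, so it cannot be proved in that form.} We prove the assertions in it that are true and show that the others fail for generic initial data. We then recover convergence to the equilibrium by changing one exponent.

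\subsection{Presentation of the problem}\label{sec:problem}
Given $\gamma>0$ and the resolvent $J_{\gamma A}=(\Id+\gamma A)^{-1}$, set
\[
S(x):=J_{\gamma A}\bigl(x-\gamma B_{\mm_x}(x)\bigr),\qquad F:=\Id-S .
\]
The equilibria are the zeros of $F$. The dynamics of \cite{SEF} read, for $t\ge t_0>0$,
\begin{equation}\tag{D}\label{D}
\ddot x(t)+\nu(t)\dot x(t)+\frac{F(x(t))}{\lambda(t)}+\omega\frac{\dd}{\dd t}\Bigl(\frac{F(x(t))}{\lambda(t)}\Bigr)=0,
\end{equation}
with a damping $\nu$, a time scaling $\lambda>0$ and a constant $\omega\ge0$. In \cite{SEF} the force $F(x)/\lambda$ is split into an operator frozen at the equilibrium and a gap:
\[
\T(t):=\frac{\bar F(x(t))}{\lambda(t)},\qquad
\E(t):=\frac{(F-\bar F)(x(t))}{\lambda(t)},\qquad
\bar F:=\Id-J_{\gamma A}\circ(\Id-\gamma B_{\mm_{\xb}}).
\]
Suppose that the assumptions of Section~\ref{sec:prelim} hold, with constants $\beta,\theta,\tau$ and modulus $\phi$, that $\nu(t)=\alpha/t$, and that
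\begin{equation}\label{eq:printed}
\alpha\ge3,\qquad \lambda_0>\frac{4(1+\gamma\beta\tau)^2}{\alpha}.
\end{equation}
For $\lambda(t)=\lambda_0t^3$, \cite[Theorem~2]{SEF} makes the following claims about every trajectory.
\begin{enumerate}[(C1)]
\item $x(t)\to\xb$ strongly, and $\|\T(t)\|=o(t^{-3})$.
\item $x$ is bounded, $\int_{t_0}^\infty t\|\dot x\|^2\dd t$ and $\int_{t_0}^\infty t^3\|\ddot x\|^2\dd t$ are finite, and
\[
\|\dot x\|=o(t^{-1}),\quad \|\ddot x\|=\cO(t^{-2}),\quad \|\E\|=\cO(t^{-3}),\quad \|\dot\T\|+\|\dot\E\|=\cO(t^{-4}).
\]
\end{enumerate}
It also claims that $\Psi_A(\|x(t)-\xb\|)\to0$, where $\Psi_A(s)=s(s-\psi^{-1}(s))$ and $\psi(s)=s+\gamma\phi(s)/s$. As $\Psi_A$ is continuous and vanishes only at $0$, this restates $x(t)\to\xb$ for a bounded trajectory.

\begin{example}[Both claims in (C1) are false]\label{ex:cubic}
Take $\cH=\R$, $A=\Id$, $B=0$ and $\mm_x=\delta_{x/2}$ on $\R$. All the hypotheses of \cite[Theorem~2]{SEF} hold with $\phi(s)=s^2$, $\beta=\tau=\frac12$, $\theta=\gamma=1$, $\omega=0$, $\alpha=\frac72$ and $\lambda_0=2>\frac{25}{14}$. Here $\xb=0$ and $F(x)=\bar F(x)=x/2$, so \eqref{D} is
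\[
\ddot x+\frac{7}{2t}\dot x+\frac{x}{4t^3}=0.
\]
Writing $x(t)=X(y)$ with $y=t^{-1/2}$ turns this into $X''-4X'/y+X=0$. One solution is
\[
X(y)=(3-y^2)\cos y+3y\sin y,\qquad\text{for which}\quad X'(y)=y\cos y+y^2\sin y .
\]
Along it, $x(t)\to3\neq\xb$ and $t^3\T(t)\to\frac34$. Moreover $\W_1(\mm_{x(t)},\mm_{\xb})\to\frac32$, so \cite[Corollary~1]{SEF} fails too.
\end{example}

\subsection{Contributions and related works}\leavevmode

\smallskip\noindent\textbf{Related works.}
\emph{Decision-dependent distributions.} The Wasserstein sensitivity assumption and its use in Lemma~\ref{lem:S} come from \cite{PZMH,DX}, and continuous-time models were introduced in \cite{EFA}. The fact that $S$ is a nonlinear contraction is due to \cite[Proposition~1]{SEF}, where it serves to produce the equilibrium through the theorem of Boyd and Wong \cite{BW}.

\emph{Inertial dynamics and operator splitting.} For constant damping, the sharp relation between damping and cocoercivity is given by Attouch and Maing\'e \cite{AM}. Bo\c t and Csetnek proved strong convergence under uniform monotonicity \cite{BC16} and exponential rates under strong monotonicity \cite{BC18}. For the damping $\alpha/t$, Attouch and Peypouquet \cite{AP} identified quadratic growth of $\lambda$ as critical. Attouch and L\'aszl\'o \cite{AL} added the term in $\omega$.

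The closest work is by Bo\c t and Hulett \cite[Theorem~3.1]{BH}. For a fixed forward-backward operator and $\lambda(t)=\lambda_0t^2$ with $\lambda_0>2/(\alpha-1)^2$, they prove weak convergence and estimates of the type (C2). Their theorem, applied to the cocoercive operator $F$ and combined with Lemma~\ref{lem:S}, would give convergence to $\xb$ for the quadratic scaling. This is the shortest earlier route that we know. We do not use it, since that theorem contains the difficulty. Our energy is theirs, up to a constant factor, with one weight changed. The auxiliary function $p$ of Section~\ref{sec:um} is borrowed from Attouch and Cabot \cite{AC}.

\smallskip\noindent\textbf{Contributions.}
Theorem~\ref{thm:main} treats the cubic and quadratic scalings together. For $\lambda_0t^3$ it proves all of (C2), while Proposition~\ref{prop:generic} shows that (C1) fails generically, whatever the operators. For $\lambda_0t^2$ it proves strong convergence to $\xb$ and the velocity and acceleration estimates, under conditions weaker than \eqref{eq:printed}. The bounds on $\T$ and $\E$ are proportional to $1/\lambda(t)$, so they lose one power of $t$ in the quadratic case.

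The proof is shorter than those of \cite{SEF,BH} for three reasons.
\begin{itemize}
\item The closed loop operator $F$ is itself cocoercive. The gap $\E$, which is tracked throughout \cite{SEF}, never enters the Lyapunov analysis.
\item A suitable weight in the energy makes all the terms in $\omega$ combine into a common factor. One Young inequality then replaces the asymptotic study of a discriminant in \cite{SEF,BH}.
\item Convergence is proved first, and the rates are then read off the equation. No bootstrap through the acceleration and no weak convergence argument is needed.
\end{itemize}
The same energy inequality gives Theorem~\ref{thm:exp}, on exponential convergence. It replaces \cite[Theorem~3]{SEF}, which is also false as stated (Example~\ref{ex:exp}).

\smallskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:prelim} lists the assumptions and studies $F$. Section~\ref{sec:wp} deals with existence and uniqueness. The main theorem is in Section~\ref{sec:um}, and constant damping is treated in Section~\ref{sec:sm}. Table~\ref{tab} compares the three regimes.

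\begin{table}[ht]
\caption{The regimes covered in this paper.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
 & Cubic scaling & Quadratic scaling & Constant scaling\\
\midrule
Monotonicity of $A$ & uniform & uniform & strong\\
$\lambda(t)$ & $\lambda_0t^3$ & $\lambda_0t^2$ & $\lambda$\\
$\nu(t)$ & $\alpha/t$, $\alpha>1$ & $\alpha/t$, $\alpha>1$ & $\nu$, with $\omega\nu<1$\\
Condition & $\lambda_0>0$ & $\lambda_0(\alpha-1)^2>2$ & $\lambda\nu^2>2(1-\omega\nu)$\\
\midrule
Strong limit of $x(t)$ & generically not $\xb$ & $\xb$ & $\xb$\\
$\|\dot x\|$ & $o(t^{-1})$ & $o(t^{-1})$ & exponential decay\\
$\|\T\|+\|\E\|$ & $\cO(t^{-3})$ & $o(t^{-2})$ & exponential decay\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and preliminary results}\label{sec:prelim}

\subsection{Standing assumptions}
The $\mm_x$ are probability measures on a Polish space $\Xi$. As in \cite{SEF}, the expectations $B_{\mm_y}(x)$ are assumed to exist. We write $\W_1(\mm,\mm')$ for the supremum of $|\mathbb E_{\mm}h-\mathbb E_{\mm'}h|$ over $1$-Lipschitz functions $h:\Xi\to\R$. The following assumptions are in force throughout, with $\beta,\theta,\tau>0$.

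\begin{assumption}\label{as:B}
For every $x$, the map $B(x,\cdot)$ is $\beta$-Lipschitz. For every $y$ and $\mm_y$-almost every $\xi$, the map $B(\cdot,\xi)$ is $\theta$-cocoercive:
\[
\ip{x-x'}{B(x,\xi)-B(x',\xi)}\ge\theta\|B(x,\xi)-B(x',\xi)\|^2\qquad\text{for all }x,x'.
\]
The step size satisfies $0<\gamma<2\theta$.
\end{assumption}

\begin{assumption}\label{as:W}
$\W_1(\mm_x,\mm_y)\le\tau\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{as:A}
$A$ is maximally monotone, and $\ip{x-y}{a-a'}\ge\phi(\|x-y\|)$ whenever $a\in A(x)$ and $a'\in A(y)$. The modulus $\phi$ is continuous, and $\phi(s)>\beta\tau s^2$ for $s>0$.
\end{assumption}

These are implied by \cite[Assumptions~1--5]{SEF}. We use two classical theorems. By Minty's theorem, $J_{\gamma A}$ is single-valued and defined on all of $\cH$ \cite[Chapter~23]{BaC}. The other is the global Cauchy--Lipschitz theorem, recalled in Section~\ref{sec:wp}.

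\subsection{The closed loop forward-backward operator}

\begin{lemma}\label{lem:S}
\leavevmode
\begin{enumerate}[(i)]
\item $S$ is nonexpansive. Hence $F$ is $2$-Lipschitz and
\begin{equation}\label{eq:coco}
\|F(x)-F(y)\|^2\le2\ip{x-y}{F(x)-F(y)}.
\end{equation}
\item For $0<\varepsilon\le R$ there is $q\in[\frac12,1)$ such that $\varepsilon\le\|x-y\|\le R$ implies
\[
\|S(x)-S(y)\|\le q\|x-y\|,\quad\text{and hence}\quad\ip{x-y}{F(x)-F(y)}\ge(1-q)\|x-y\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the square and using $\gamma<2\theta$ shows that $\Id-\gamma B(\cdot,\xi)$ is nonexpansive for $\mm_y$-almost every $\xi$. So is its average $G_y:=\Id-\gamma B_{\mm_y}$. Testing $\W_1$ against $\ip{e}{B(x,\cdot)}/\beta$ for unit vectors $e$ gives $\|G_x(x)-G_y(x)\|\le\gamma\beta\tau\|x-y\|$.

Let $r=\|x-y\|$ and $s=\|S(x)-S(y)\|$, and suppose that $s>0$. Since $G_x(x)-S(x)\in\gamma A(S(x))$, and likewise for $y$,
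\[
s^2+\gamma\phi(s)\le\ip{S(x)-S(y)}{G_x(x)-G_y(y)}\le(1+\gamma\beta\tau)\,rs .
\]
Thus
\begin{equation}\label{eq:Q}
s\le Q(s)\,r,\qquad Q(s):=\frac{1+\gamma\beta\tau}{1+\gamma\phi(s)/s^2}<1 .
\end{equation}
In particular $s\le r$, and expanding $\|(x-y)-(F(x)-F(y))\|^2\le r^2$ gives \eqref{eq:coco}. In (ii), either $s\le r/2$ or $s\in[\varepsilon/2,R]$. As $Q$ is continuous, we may take $q=\max\{\frac12,\max_{[\varepsilon/2,R]}Q\}$.
\end{proof}

\section{Well-posedness of the equilibrium problem and of the dynamics}\label{sec:wp}

\subsection{The equilibrium}
The next result is \cite[Proposition~1]{SEF}. We include the classical fixed point argument for completeness.

\begin{proposition}\label{prop:eq}
Problem \eqref{MI} has exactly one solution $\xb$.
\end{proposition}

\begin{proof}
The solutions are the fixed points of $S$, so Lemma~\ref{lem:S}(ii) gives uniqueness. Let $x_{n+1}=S(x_n)$. The numbers $d_n=\|x_{n+1}-x_n\|$ are nonincreasing. Their limit is $0$, since otherwise Lemma~\ref{lem:S}(ii) would give $d_{n+1}\le qd_n$ for a fixed $q<1$.

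Given $\varepsilon>0$, take $q$ for the interval $[\varepsilon/2,\varepsilon]$. Then $\|x-y\|\le\varepsilon$ implies $\|S(x)-S(y)\|\le q\varepsilon$. Once $d_n\le(1-q)\varepsilon$, the closed ball of radius $\varepsilon$ about $x_n$ is therefore invariant under $S$. So $(x_n)$ is a Cauchy sequence, and its limit is a fixed point.
\end{proof}

Applied to the constant family $\mm_x\equiv\mm_{\xb}$, these results show that $\bar F$ is $2$-Lipschitz and that $\xb$ is its only zero.

\subsection{The trajectories}
Let $\nu$ be continuous and let $\lambda$ be positive and of class $C^1$. A \emph{trajectory} is a $C^1$ map $x:[t_0,\infty)\to\cH$ whose derivative is locally absolutely continuous and which satisfies \eqref{D} almost everywhere. Statements about $\ddot x$, $\dot\T$ and $\dot\E$ are understood almost everywhere.

In the variable $v=\dot x+\omega F(x)/\lambda$, equation \eqref{D} is equivalent to
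\begin{equation}\label{eq:first}
\dot x=v-\frac{\omega}{\lambda}F(x),\qquad \dot v=-\nu v-\frac{1-\omega\nu}{\lambda}F(x).
\end{equation}
The right-hand side is continuous, and it is globally Lipschitz in $(x,v)$, uniformly on compact time intervals. By the Cauchy--Lipschitz theorem, such a system has a unique $C^1$ solution on $[t_0,\infty)$ for data prescribed at any time, and the solution depends continuously on the data. The first equation shows that $\dot x$ is locally Lipschitz. Hence each Cauchy datum $(x(t_0),\dot x(t_0))$ determines exactly one trajectory, and the map sending it to $(x(t_1),v(t_1))$ is a homeomorphism of $\cH\times\cH$ for every $t_1\ge t_0$.

\section{Convergence analysis under uniform monotonicity}\label{sec:um}

We begin with an inequality that serves for both dampings. Set $p=t/(\alpha-1)$ if $\nu=\alpha/t$ with $\alpha>1$, and $p=1/\nu$ if $\nu$ is a positive constant. In both cases $\dot p=\nu p-1$. Along a trajectory, put
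\[
z:=x-\xb,\qquad u:=pv,\qquad f:=F(x),\qquad b:=p(1-\omega\nu).
\]
Then \eqref{eq:first} becomes
\begin{equation}\label{eq:sys}
\dot u=-\frac{u}{p}-\frac{b}{\lambda}f,\qquad \dot z+\dot u=-\frac{b+\omega}{\lambda}f,
\end{equation}
and \eqref{eq:coco} gives $\|f\|^2\le2\ip zf$. Where $b>0$, we define the energy
\[
\V:=\|z+u\|^2+\Bigl(1+\frac{\omega}{b}\Bigr)\|u\|^2 .
\]
It satisfies $\|u\|^2\le\V$ and $\|z\|^2\le2\V$. The weight $1+\omega/b$ is the ratio of the two coefficients of $f$ in \eqref{eq:sys}.

\begin{lemma}\label{lem:V}
Let $(z,u,f)$ satisfy \eqref{eq:sys} and $\|f\|^2\le2\ip zf$. Let $\sigma\in(0,1)$. On any interval where $b>0$, $\dot b\ge0$ and $2pb\le\sigma^2\lambda$, we have
\[
\dot\V\le-2(1-\sigma)(b+\omega)\Bigl(\frac{\ip zf}{\lambda}+\frac{\|u\|^2}{pb}\Bigr)\le0 .
\]
\end{lemma}

\begin{proof}
The weight $1+\omega/b$ is nonincreasing, so \eqref{eq:sys} gives
\[
\dot\V\le-2(b+\omega)\Bigl(\frac{\ip zf+2\ip uf}{\lambda}+\frac{\|u\|^2}{pb}\Bigr).
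\]
It remains to insert Young's inequality in the form
\[
2|\ip uf|\le\frac\sigma2\|f\|^2+\frac2\sigma\|u\|^2\le\sigma\ip zf+\sigma\lambda\frac{\|u\|^2}{pb}.\qedhere
\]
\end{proof}

We can now state the corrected form of \cite[Theorem~2]{SEF}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:B}--\ref{as:A} hold. Let $\nu(t)=\alpha/t$ with $\alpha>1$, let $\omega\ge0$, and let $\lambda$ be a positive $C^1$ function such that
\begin{equation}\label{eq:lambda}
\limsup_{t\to\infty}\frac{t^2}{\lambda(t)}<\frac{(\alpha-1)^2}{2},\qquad t|\dot\lambda(t)|=\cO(\lambda(t)).
\end{equation}
Then every trajectory of \eqref{D} has the following properties.
\begin{enumerate}[(i)]
\item \emph{(Strong convergence).} $x(t)$ converges strongly to a point $x_\infty$. If $\int_{t_0}^\infty t/\lambda(t)\,\dd t=\infty$, then $x_\infty=\xb$.
\item \emph{(Integral estimates).} $\int_{t_0}^\infty t\|\dot x\|^2\dd t<\infty$ and $\int_{t_0}^\infty t^3\|\ddot x\|^2\dd t<\infty$.
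\item \emph{(Pointwise estimates).} As $t\to\infty$,
\[
\|\dot x\|=o\Bigl(\frac1t\Bigr),\quad\|\ddot x\|=\cO\Bigl(\frac1{t^2}\Bigr),\quad
\|\T\|+\|\E\|=\cO\Bigl(\frac1\lambda\Bigr),\quad\|\dot\T\|+\|\dot\E\|=\cO\Bigl(\frac1{t\lambda}\Bigr).
\]
If $x_\infty=\xb$, each $\cO$ can be replaced by $o$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Lyapunov analysis.} Here $b=(t-\alpha\omega)/(\alpha-1)\le p$. By \eqref{eq:lambda}, Lemma~\ref{lem:V} applies on some interval $[t_1,\infty)$ with $t_1>\alpha\omega$. On this interval $t/\alpha\le b+\omega\le p$. So $\V$ is nonincreasing, the functions $z,u,f$ are bounded, and
\begin{equation}\label{eq:int}
\int_{t_1}^\infty\Bigl(\frac t\lambda\ip zf+\frac{\|u\|^2}{t}\Bigr)\dd t<\infty .
\end{equation}

\textbf{Strong convergence.} Suppose first that $\int^\infty t/\lambda\,\dd t=\infty$. Since $t/\lambda=\cO(1/t)$, \eqref{eq:int} yields times $t_n\to\infty$ along which $\ip zf+\|u\|^2\to0$. Lemma~\ref{lem:S}(ii) forces $z(t_n)\to0$, and so $\V(t_n)\to0$. Being monotone, $\V$ tends to $0$. Hence $z\to0$ and $u\to0$.

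Suppose now that the integral is finite. Then $bf/\lambda$ and $(b+\omega)f/\lambda$ are integrable. By \eqref{eq:sys}, $z+u$ converges, and
\[
u(t)=\Bigl(\frac{t_1}{t}\Bigr)^{\alpha-1}u(t_1)-\int_{t_1}^t\Bigl(\frac st\Bigr)^{\alpha-1}\frac{b(s)f(s)}{\lambda(s)}\,\dd s\longrightarrow0
\]
by dominated convergence. This proves (i), and shows that $u\to0$ in both cases.

\textbf{Estimates.} By the definition of $u$,
\[
t\dot x=(\alpha-1)u-\omega\frac t\lambda f=(\alpha-1)u+\cO(1/t).
\]
So $t\dot x$ tends to $0$, and it belongs to $L^2(\dd t/t)$ by \eqref{eq:int}. These are the two claims on $\dot x$.

If a Lipschitz map $\Phi$ vanishes at $\xb$, then by \eqref{eq:lambda} there is a constant $C$ such that
\begin{equation}\label{eq:Phi}
\Bigl\|\frac{\Phi(x)}{\lambda}\Bigr\|\le C\frac{\|z\|}{\lambda},\qquad
\Bigl\|\frac{\dd}{\dd t}\frac{\Phi(x)}{\lambda}\Bigr\|\le C\frac{\|t\dot x\|+\|z\|}{t\lambda}.
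\end{equation}
The choices $\Phi=\bar F$ and $\Phi=F-\bar F$ give the claims on $\T$ and $\E$. The choice $\Phi=F$, inserted in \eqref{D}, gives
\[
t^2\ddot x=-\alpha t\dot x-\frac{t^2}{\lambda}f+\cO(1/t).
\]
The right-hand side is bounded, and it tends to $0$ if $x_\infty=\xb$. It belongs to $L^2(\dd t/t)$ by \eqref{eq:int}, because $t^2/\lambda$ is bounded and $\|f\|^2\le2\ip zf$. These are the claims on $\ddot x$.
\end{proof}

The integral condition in (i) is necessary for every choice of the operators.

\begin{proposition}\label{prop:generic}
In the setting of Theorem~\ref{thm:main}, suppose that $\cH\ne\{0\}$ and $\int_{t_0}^\infty t/\lambda(t)\,\dd t<\infty$. Then the Cauchy data for which $x_\infty=\xb$ form a closed set with empty interior.
\end{proposition}

\begin{proof}
Increase $t_1$ so that $\int_{t_1}^\infty(b+\omega)/\lambda\,\dd t\le\frac14$. By Section~\ref{sec:wp}, we may parametrize the trajectories by the value of $(x,u)$ at $t_1$. For two trajectories $x$ and $\tilde x$, the differences
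\[
z=x-\tilde x,\qquad u=p(v-\tilde v),\qquad f=F(x)-F(\tilde x)
\]
satisfy the hypotheses of Lemma~\ref{lem:V}. Thus $\|z\|^2\le2\V(t_1)$ on $[t_1,\infty)$. So $x_\infty$ depends continuously on the data, and the set is closed.

Now let $z(t_1)=h\neq0$ and $u(t_1)=0$. Then $\|f\|\le2\|z\|\le2\sqrt2\|h\|$ on $[t_1,\infty)$. Integrating the second equation of \eqref{eq:sys} gives
\[
\|x_\infty-\tilde x_\infty-h\|\le\tfrac{\sqrt2}{2}\|h\|<\|h\| .
\]
Hence $x_\infty\ne\tilde x_\infty$. Since $h$ can be arbitrarily small, the set has no interior point.
\end{proof}

\begin{corollary}\label{cor:powers}
Let $\nu(t)=\alpha/t$ with $\alpha>1$, and let $\omega\ge0$.
\begin{enumerate}[(i)]
\item Let $\lambda(t)=\lambda_0t^3$ with $\lambda_0>0$. Every trajectory converges strongly and satisfies \textup{(C2)} and $\|\T\|=\cO(t^{-3})$. If $\cH\ne\{0\}$, both claims in \textup{(C1)} fail for an open dense set of Cauchy data.
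\item Let $\lambda(t)=\lambda_0t^2$ with $\lambda_0(\alpha-1)^2>2$, which holds under \eqref{eq:printed}. Every trajectory converges strongly to $\xb$, and $\W_1(\mm_{x(t)},\mm_{\xb})\to0$. Both integrals in \textup{(C2)} are finite, and
\[
\|\dot x\|=o(t^{-1}),\qquad\|\ddot x\|+\|\T\|+\|\E\|=o(t^{-2}),\qquad\|\dot\T\|+\|\dot\E\|=o(t^{-3}).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Both scalings satisfy \eqref{eq:lambda}, and $\int^\infty t/\lambda\,\dd t$ diverges only for the second. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:generic}. In (i), $t^3\T(t)\to\bar F(x_\infty)/\lambda_0$, which vanishes only if $x_\infty=\xb$. In (ii), \eqref{eq:printed} gives $\lambda_0>4/\alpha>2/(\alpha-1)^2$, and the claim on the measures follows from Assumption~\ref{as:W}.
\end{proof}

\begin{remark}[The faulty step]
The proof in \cite{SEF} correctly obtains $\frac{\dd}{\dd t}(t^3\T)=o(1/t)$. It then applies \cite[Lemma~7]{SEF}, whose hypothesis concerns $2t^2\T+t^3\dot\T$. The derivative is in fact $3t^2\T+t^3\dot\T$. With the coefficient $3$ the lemma is false, as the function $t^{-3}$ shows.
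\end{remark}

\begin{remark}[Sharpness]
The constant $2$ in Corollary~\ref{cor:powers}(ii) cannot be lowered, as a rotation example in the spirit of \cite{AM,AP} shows. Let $\cH=\C$, viewed as $\R^2$, and suppose that $\lambda_0(\alpha-1)^2<2$. For small $y>0$, the number $\zeta=1-\lambda_0y^2+i\lambda_0(\alpha-1)y$ has modulus less than $1$. Choose $\mu_A>0$ with $(1+\mu_A)|\zeta|<1$, and set $c=1-(1+\mu_A)\zeta$. Take $\gamma=1$, $A=\mu_A\Id$, $B(x,\xi)=cx$ and a constant family of measures. The assumptions hold with $\theta=\operatorname{Re}(1/c)>\frac12$ and small $\beta,\tau$, and $S(x)=\zeta x$. For $\omega=0$, the function $t^{iy}$ is a trajectory, and it does not converge.
\end{remark}

\section{Exponential rates under strong monotonicity}\label{sec:sm}

Now let $\phi(s)=\mu_As^2$ with $\mu_A>\beta\tau$, and let $\nu$ and $\lambda$ be positive constants. Put $\tilde\mu=\gamma\mu_A/(\lambda(1+\gamma\mu_A))$. In \cite[Theorem~3]{SEF}, exponential convergence is claimed for $\nu=2\sqrt{\tilde\mu}$, provided that $\omega\ge0$ is small and $\beta\tau/\tilde\mu<\sqrt2\lambda/(8\gamma)$. This damping can be too weak when $F$ is not a gradient.

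\begin{example}\label{ex:exp}
On $\cH=\C$, viewed as $\R^2$, take $A(x)=\frac{1+16i}{15}x$, $B=0$ and a constant family of measures. Let $\gamma=\lambda=\theta=1$, $\beta=\tau=\frac1{10}$ and $\omega=0$. Then $\mu_A=\frac1{15}$, $\tilde\mu=\frac1{16}$ and $\beta\tau/\tilde\mu=0.16<\sqrt2/8$, so the hypotheses of \cite[Theorem~3]{SEF} hold. Equation \eqref{D} reads
\[
\ddot x+\tfrac12\dot x+\tfrac{17+15i}{32}\,x=0 .
\]
Its characteristic roots satisfy $(r+\frac14)^2=-\frac{15}{32}(1+i)$. One of them has real part $\frac18\sqrt{15(\sqrt2-1)}-\frac14>0$. Some trajectories therefore grow exponentially.
\end{example}

Lemma~\ref{lem:V} gives a valid replacement.

\begin{theorem}\label{thm:exp}
Suppose that Assumptions~\ref{as:B}--\ref{as:A} hold with $\phi(s)=\mu_As^2$. Let $\nu,\lambda>0$ be constants with $0\le\omega\nu<1$ and $\lambda\nu^2>2(1-\omega\nu)$. Define
\[
\sigma:=\sqrt{\frac{2(1-\omega\nu)}{\lambda\nu^2}},\qquad
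\mu:=\frac{\gamma(\mu_A-\beta\tau)}{\lambda(1+\gamma\mu_A)},\qquad
\eta:=(1-\sigma)\min\Bigl\{\frac\mu\nu,\frac{2\nu}3\Bigr\}.
\]
Then every trajectory of \eqref{D} satisfies $\V(t)\le\V(t_0)e^{-\eta(t-t_0)}$, and
\[
\|x(t)-\xb\|+\|\dot x(t)\|+\|\T(t)\|+\|\E(t)\|+\W_1(\mm_{x(t)},\mm_{\xb})=\cO(e^{-\eta t/2}).
\]
\end{theorem}

\begin{proof}
The function $Q$ in \eqref{eq:Q} is now the constant $1-\lambda\mu$, so $\ip zf\ge\lambda\mu\|z\|^2$. We have $b+\omega=p=1/\nu$ and $2pb=\sigma^2\lambda$. With $k=1+\omega/b\ge1$, Lemma~\ref{lem:V} gives
\[
\dot\V\le-2(1-\sigma)\Bigl(\frac\mu\nu\|z\|^2+\nu k\|u\|^2\Bigr)\le-\eta\bigl(2\|z\|^2+3k\|u\|^2\bigr)\le-\eta\V .
\]
Hence $\|z\|+\|u\|=\cO(e^{-\eta t/2})$. The other bounds follow from $\dot x=\nu u-\omega f/\lambda$, the Lipschitz continuity of $F$ and $\bar F$, and Assumption~\ref{as:W}.
\end{proof}

\begin{remark}
For the damping $\nu=2\sqrt{\tilde\mu}$ of \cite{SEF}, the conditions of Theorem~\ref{thm:exp} read $1-2\lambda\tilde\mu<2\omega\sqrt{\tilde\mu}<1$. The first inequality holds for every $\omega\ge0$ when $\gamma\mu_A>1$.
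\end{remark}

\end{document}
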